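# Exponential tails in the Gaussian approximation of the empirical process over bounded Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a random entropy condition, Settati [Stochastic Process. Appl. 119 (2009) 1541–1560] coupled the empirical process with a Brownian bridge outside an event of polynomially small probability. We ask how small this probability can be made. For every pointwise measurable Donsker class of $[0,1]$-valued functions, every $\theta<2$ and all large $n$, we construct a coupling whose error exceeds $v_n+t/\sqrt n$ with probability at most $e^{-\theta t}$ for all $t\ge0$, where $v_n\to0$. Under Settati's condition, $v_n$ can be taken of the order of his logarithmic rate. We also find the supremum of the admissible $\theta$ for each such class. It equals $2$ for classes of sets having members of arbitrarily small positive probability. In the sequential problem, the same constant gives the exact logarithmic asymptotics of the least probability of a fixed error.

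*MSC:* primary 60F17; secondary 60F10, 60E15, 62G30

*Keywords:* Empirical processes; Gaussian coupling; Random entropy; Large deviations

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space $(\mathcal X,\mathcal A)$, and let $\mathcal F$ be a class of measurable functions from $\mathcal X$ to $[0,1]$. Put
$$S_k(f)=\sum_{i\le k}(f(X_i)-Pf),\qquad \alpha_n=S_n/\sqrt n .$$
Let $B$ be the $P$-Brownian bridge, that is, the centred Gaussian process with the covariance of $\alpha_n$. Let $G_1,G_2,\dots$ be the partial sums of independent copies of $B$, so that $B_n=G_n/\sqrt n$ is again a bridge. A *coupling* is a construction of $(X_i)_{i\le n}$ and $(G_k)_{k\le n}$ on one probability space. With $\|x\|_{\mathcal F}=\sup_{f\in\mathcal F}|x(f)|$, its error is
$$D_n=\max_{k\le n}\|S_k-G_k\|_{\mathcal F}\ \ge\ \sqrt n\,\|\alpha_n-B_n\|_{\mathcal F}.$$

For half-lines, Komlós, Major and Tusnády [13] (KMT) obtained
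$$\mathbb P\Big(\|\alpha_n-B_n\|_{\mathcal F}>v_n+\frac t{\sqrt n}\Big)\le Ae^{-\theta t},\qquad t\ge0, \tag{1}$$
with $v_n=C\log n/\sqrt n$. Bretagnolle and Massart [4] showed that $\theta=1/6$ is admissible.

Extensions to larger classes generally lose in both terms of (1). In Koltchinskii's inequality [12], which needs a good Haar expansion, $t$ is multiplied by a rate that may be far larger than $n^{-1/2}$. The same happens in the recent results of Huang, Lin, Wang and Pang [11] on smoothness balls. Rio's bound [18] for classes of bounded variation on $[0,1]^d$ contains a term $n^{-1/(2d)}\sqrt t$, which Cattaneo and Yu [6] improved for Lipschitz classes. Couplings of Yurinskii type need less structure but have polynomial tails; see Cattaneo, Masini and Underwood [5].

For an arbitrary Donsker class, Dudley and Philipp [7] achieved $D_n/\sqrt n\to0$ in probability. Berthet and Mason [2], under uniform or bracketing entropy conditions, and Settati [19], under random entropy conditions, proved
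$$\mathbb P(\|\alpha_n-B_n\|_{\mathcal F}>C_\lambda v_n)\le n^{-\lambda} \tag{2}$$
with explicit $v_n\to0$. They couple the processes on a $\delta$-net of polynomial size and bound the two oscillations separately. Failure probability $e^{-t}$ then costs $\delta\sqrt t$; see [19, Proposition 4.1]. If the metric entropy is of order $\delta^{-\gamma}$, the resulting bound on the probability of a fixed error is no smaller than $\exp(-C(\log n)^{2/\gamma})$.

Is the tail in (1) really lost when the class becomes large? We show that it is not. Under the usual measurability condition, (1) holds for *every* Donsker class of $[0,1]$-valued functions, with $A=1$, any $\theta<2$ and some $v_n\to0$. Since (1) with $v_n\to0$ implies the Donsker property, that hypothesis cannot be weakened. The critical exponent of a given class is $1/\kappa$, where $\kappa$ is defined in (3) from the laws of single functions. Under random entropy conditions the logarithmic rates of [19] are retained.

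We do not claim that our $v_n$ is optimal. It is never smaller than $n^{-1/6}$, so for classes such as half-lines we improve the known inequalities only for large $t$.

The proof compares the probabilities of arbitrary sets of paths. Conditioning one process on a set of probability $e^{-\ell}$ amounts to steering it at entropy cost $\ell$, an idea of Marton [16] and Föllmer [9]. We let the other process imitate this steering, after a short delay and at no greater cost. It misses the set by about $\kappa\ell+o(\sqrt n)$ at most. The oscillations then need to be controlled only with probability $1-1/n$, however large $\ell$ is. Duality, in the spirit of Strassen [20], produces the coupling.

Section 2 gives the assumptions and Section 3 the results. They are proved in Sections 4 and 5.

## 2. Preliminaries

### 2.1. Metric, empirical and relative entropy

Write $\sigma(f)^2=Pf^2-(Pf)^2$. A $\delta$-net is a set $\mathcal G\subset\mathcal F$ such that each $f\in\mathcal F$ satisfies $\sigma(f-g)<\delta$ for some $g\in\mathcal G$. Let $N(\delta)$ be the least size of a $\delta$-net, and $H(\delta)=\log N(\delta)$. The random entropy $H_{n,1}(\delta)$ is the logarithm of the least number of closed $L_1(P_n)$-balls of radius $\delta$, centred in $\mathcal F$, that cover $\mathcal F$. Here $P_n$ is the empirical measure. Put
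$$[x]_\delta=\sup\{|x(f)-x(g)|:\ f,g\in\mathcal F,\ \sigma(f-g)<\delta\},\qquad \omega_n(\delta)=E[\alpha_n]_\delta+E[B]_\delta .$$
The class is *pregaussian* if $B$ has a bounded, $\sigma$-uniformly continuous version. We always use that version.

Relative entropy is denoted by $K(\cdot|\cdot)$. A *density* is a probability density $q$ with respect to $P$, and
$$K(q)=K(qP|P)=P\psi(q),\qquad \psi(x)=x\log x-x+1 .$$
The largest shift of the mean of $f$ available at entropy cost $s$ is
$$\beta_f(s)=\sup\{P(qf)-Pf:\ K(q)\le s\}.$$
This is the generalized inverse of the Cramér rate function of $f(X_1)-Pf$. Its Gaussian counterpart is $\sigma(f)\sqrt{2s}$. Let $\mathcal F^*$ consist of the finite sums $\sum a_jf_j$ with $f_j\in\mathcal F$ and $\sum|a_j|\le1$, and define
$$\kappa=\sup_{f\in\mathcal F^*}\ \sup_{s>0}\ \frac{|\beta_f(s)-\sigma(f)\sqrt{2s}|}{s}. \tag{3}$$

### 2.2. Assumptions

**(F.1)** The functions in $\mathcal F$ take values in $[0,1]$, and not all of them are $P$-a.s. constant.

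**(F.2)** Every $f\in\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass.

**(F.3)** There are $\alpha\in(0,1/2)$ and $1\le\varphi_n=O(n^\alpha)$ such that, for all large $n$, $H_{n,1}(\varphi_n/n)\le\varphi_n$ on an event of probability at least $1-1/n$.

Any nontrivial uniformly bounded class reduces to (F.1) by an affine change. Condition (F.3) follows from the condition of the same name in [19], taken there with $\beta_n=n$. We use it only to make $v_n$ explicit.

### 2.3. Consequences of the assumptions

**Lemma 2.1.** *Assume (F.1), and let $b=\sup_{f\in\mathcal F}\|f-Pf\|_{L^\infty(P)}\le1$. Then $0<\kappa\le b/2$. If $\mathcal F$ consists of indicators, then $\kappa=b/2$.*

**Proof.** Since $\beta_f$ is bounded and some $\sigma(f)$ is positive, $\kappa>0$. Let $f\in\mathcal F^*$, $g=(f-Pf)/b$ and $\sigma=\sigma(g)>0$. If $K(q)\le s$ and $0<a<3$, the entropy inequality and Bernstein's bound give
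$$aP(qg)\le s+\log Pe^{ag}\le s+\frac{a^2\sigma^2}{2(1-a/3)}.$$
Optimizing in $a$ yields $\beta_g(s)\le\sigma\sqrt{2s}+s/3$.

For the other direction take $z=(1-\sqrt{s/(2\sigma^2)})_+$ and $q=1+(1-z^2)g$. The ratio $\psi(1+x)/x^2$ decreases on $[-1,\infty)$, so $K(q)\le\sigma^2\psi(z^2)$. The function $2(1-z)^2-\psi(z^2)$ vanishes at $1$ and has derivative $-4\psi(z)\le0$. Hence $K(q)\le2\sigma^2(1-z)^2\le s$, and
$$\beta_g(s)\ge\sigma^2(1-z^2)\ge\sigma\sqrt{2s}-s/2 .$$
Thus $\kappa\le b/2$.

Finally let $1_C\in\mathcal F$ and $u=\min(P(C),1-P(C))>0$. One of the functions $f=\pm1_C$ satisfies $f-Pf\le u$, so $\beta_f\le u$. At $s=2u/(1-u)$ we have $\sigma(f)\sqrt{2s}=2u$. Therefore $\kappa\ge(1-u)/2=\|f-Pf\|_{L^\infty(P)}/2$. □

The next lemma uses standard arguments from [10,12,19]. We prove it because we need a bound in expectation. Put $J(\delta)=\int_0^\delta\sqrt{1+H(u)}\,du$.

**Lemma 2.2.** *Under (F.1)–(F.3), $H(\delta)=O(\delta^{-2\alpha/(1-\alpha)})$, the class is $P$-Donsker, and for large $n$ and $n^{-1/4}\le\delta\le1$,*
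$$\omega_n(\delta)\le C\big(J(\delta)+n^{-1/2}\varphi_n\log n\big). \tag{4}$$

**Proof.** Write $\varphi=\varphi_n$. Suppose that $\lfloor e^\varphi\rfloor+1$ members of $\mathcal F$ are pairwise at $L_1(P)$-distance at least $32\varphi/n$. By Chernoff's bound, their $L_1(P_n)$-distances all exceed $16\varphi/n$ with probability at least $1-2e^{2\varphi}e^{-4\varphi}>1/2$. This contradicts (F.3). So a maximal separated family $\mathcal G$ has at most $e^\varphi$ members. Since $\sigma(f-g)^2\le P|f-g|$, we get $H(\sqrt{32\varphi/n})\le\varphi$, which gives the first claim.

Let $Z$ be the supremum of $\sum_{i\le n}|f-g|(X_i)$ over $f\in\mathcal F$ and $g\in\mathcal G$ with $P|f-g|<32\varphi/n$. On the event in (F.3), each vector $(|f-g|(X_i))_{i\le n}$ is within $\ell_1$-distance $\varphi$ of one of at most $e^{2\varphi}$ vectors of squared Euclidean norm at most $Z+\varphi$. Symmetrization and the subgaussian maximal inequality give
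$$EZ\le32\varphi+2(1+\varphi)+C\,E\sqrt{\varphi(Z+\varphi)} .$$
Hence $EZ\le C\varphi$. Replacing each $f$ by an $L_1(P)$-nearest member of $\mathcal G$ therefore changes $\alpha_n$ by at most $C\varphi/\sqrt n$ in expected supremum norm. For large $n$ it changes $\sigma$-distances by at most $\delta$.

For $M$ functions with $|h|\le1$ and $\sigma(h)\le u$, Bernstein's inequality gives
$$E\max_h|\alpha_n(h)|\le C\big(u\sqrt{\log 2M}+n^{-1/2}\log 2M\big).$$
Chain along maximal $2^{-j}\delta$-separated subsets of $\mathcal G$ until $2^{-j}\delta\le n^{-1/2}$, and then link to $\mathcal G$ itself. There are $O(\log n)$ levels, and level $j$ has log-cardinality at most $\min(\varphi,H(2^{-j-1}\delta))$. The last link costs $C\varphi/\sqrt n$. This bounds $E[\alpha_n]_\delta$ as in (4), and Dudley's entropy bound handles $B$. Total boundedness and (4) imply the Donsker property. □

## 3. Main results

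Our first theorem needs no entropy condition.

**Theorem 3.1.** *Let $\mathcal F$ be a $P$-Donsker class satisfying (F.1) and (F.2).*

*(i) For every $0<\theta<1/\kappa$, in particular for every $0<\theta<2$, there are a sequence $v_n\to0$ and, for each large $n$, a coupling such that*
$$\mathbb P(D_n>\sqrt n\,v_n+t)\le e^{-\theta t}\qquad\text{for all }t\ge0. \tag{5}$$
*In particular (1) holds with $A=1$.*

*(ii) If $\theta>1/\kappa$, then (1) cannot hold for all large $n$, whatever the couplings, the constant $A$ and the sequence $v_n=o(\sqrt n)$.*

We make no claim at $\theta=1/\kappa$. The same constant governs the probability of a fixed error.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $x>0$,*
$$\lim_{n\to\infty}\frac1{\sqrt n}\log\ \inf_{\text{couplings}}\mathbb P(D_n>x\sqrt n)=-\frac x\kappa .$$

For many classes of sets the maximum over $k$ can be dropped, and the answer does not depend on the class.

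**Corollary 3.3.** *Let $\mathcal F$ be a $P$-Donsker class of indicators satisfying (F.2). Suppose that it contains a set of probability $u$ for every small $u>0$. Then for every $x>0$,*
$$\inf_{\text{couplings}}\mathbb P(\|\alpha_n-B_n\|_{\mathcal F}>x)=\exp\big(-(2+o(1))\,x\sqrt n\big).$$

For example, under the uniform law on $[0,1]^d$ this applies to orthants, half-spaces and balls in every fixed dimension.

We now turn to rates under random entropy.

**Theorem 3.4.** *Assume (F.1)–(F.3), and let $0<\theta<1/\kappa$. Then (5) holds for large $n$ with*
$$v_n=O\big((\log n)^{-(1-2\alpha)/(2\alpha)}\big).$$
*Given further information on the entropy as $\delta\to0$, one may take:*

*(i) $v_n=O((\log n)^{1/2-1/\gamma})$, if $H(\delta)=O(\delta^{-\gamma})$ with $0<\gamma<2$;*

*(ii) $v_n=O(\exp(-(c\log n)^{1/\rho}))$ for any $0<c<1/(2v)$, if $H(\delta)\le(v+o(1))\log^\rho(1/\delta)$ with $v>0$ and $\rho>1$;*

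*(iii) $v_n=O\big((n^{-1}\log n)^{1/(6+2v)}\sqrt{\log n}\big)$, if $N(\delta)=O(\delta^{-v})$ with $v>0$, and $\alpha\le1/3$.*

Part (i) contains the three rates of [19, Theorem 3.1 and Corollary 3.3], with (2) replaced by (5). At twice the rate, the failure probability is thus $\exp(-\theta\sqrt n\,v_n)$ instead of $n^{-\lambda}$. The exponent in (iii) is that of the Gaussian Yurinskii coupling [5]. It exceeds the exponent $1/(2+5v)$ of [2,19] when $v>4/3$.

## 4. Proof of a general inequality

### 4.1. Statement and tools

**Proposition 4.1.** *For each $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $n_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\mathcal F$ be pregaussian and satisfy (F.1) and (F.2). Let $n\ge n_\varepsilon$ and $N(\delta)\le n$, and put*
$$\Delta=\sqrt n\,\omega_n(\delta)+\delta\sqrt{n\log n}+\big(nN(\delta)\log^2n\big)^{1/3}.$$
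*Then there is a coupling such that*
$$\mathbb P\big(D_n>C_\varepsilon\Delta+(\kappa+\varepsilon)t\big)\le e^{-t}\qquad\text{for all }t\ge0 .$$

We shall use the following known results. The Euclidean norm is $|\cdot|$.

**Wasserstein bound** (Eldan, Mikulincer and Zhai [8, Theorem 1]). *The sum $Y$ of $j$ i.i.d. centred vectors in the unit ball of $\mathbb R^N$ can be coupled with a centred Gaussian vector $Y'$ of the same covariance so that $E|Y-Y'|^2\le C_0N\log(2j)$. The constant $C_0$ is universal.*

**Moment bounds.** *For $p\ge2$, the inequalities of Talagrand [21] and Borell [3] give*
$$\|[S_n]_\delta\|_{L^p}+\|[G_n]_\delta\|_{L^p}\le C\big(\sqrt n\,\omega_n(\delta)+\delta\sqrt{np}+p\big). \tag{6}$$
*For independent centred real variables $Y_j$, by [17, Theorem 4.1],*
$$\Big\|\sum Y_j\Big\|_{L^p}\le C\Big(p\sum EY_j^2\Big)^{1/2}+Cp\,\big\|\max|Y_j|\big\|_{L^p}. \tag{7}$$

**Chain rule.** *If $(Y_j)$ is adapted to a filtration and $Q_j$ is the conditional law of $Y_j$ given the past, then*
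$$K\big(\mathcal L(Y_1,\dots,Y_k)\,\big|\,R_1\otimes\dots\otimes R_k\big)\le\sum_jEK(Q_j|R_j). \tag{8}$$
*Relative entropy does not increase under measurable maps.*

**Föllmer's drift** ([9]; see also [15]). *Let $Q$ have finite entropy relative to Wiener measure $R$ on $C([0,n],\mathbb R^d)$. Under $Q$ the coordinate process is $W_t+\int_0^tu_s\,ds$, where $W$ is a Brownian motion and $u$ is progressively measurable, both for the coordinate filtration $(\mathcal W_t)$. With $T=\frac12\int_0^n|u_s|^2ds$,*
$$\log\frac{dQ}{dR}=\int_0^nu\cdot dW+T\quad Q\text{-a.s.},\qquad E_QT=K(Q|R). \tag{9}$$

### 4.2. Proof of Proposition 4.1

It suffices to prove the result with $13\varepsilon$ in place of $\varepsilon$. Constants $C$, and the meaning of "$n$ large", depend only on $\varepsilon$. Fix a $\delta$-net $\mathcal G$ of size $N=N(\delta)$, and put
$$p=3\log n,\qquad m=\lceil(nN\log^2n)^{1/3}\rceil\le n,\qquad \Lambda=e^{1/\varepsilon}.$$
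Note that $p^3\le Cm\le C\Delta$.

Until the last step we replace $\mathcal F$ by a finite subclass containing $\mathcal G$. We keep the original $\kappa$ and $\Delta$, which serve only as upper bounds. Through $x\mapsto(f(x))_{f\in\mathcal F}$ we may assume that $\mathcal X=[0,1]^{\mathcal F}$. By Jensen's inequality this does not change any $\beta_f$.

Write $\|\cdot\|=\|\cdot\|_{\mathcal F}$ and $\xi(x)=(f(x)-Pf)_{f\in\mathcal F}$. Let $\Gamma$ be the square root of the covariance matrix of $\xi$. Then $G_k=\Gamma(Z_1+\dots+Z_k)$ with independent standard normal vectors $Z_i$, and
$$\|\xi(x)-\xi(y)\|\le1,\qquad\|\Gamma h\|\le|h|/2 .$$
Give the space of paths $x=(x_k)_{k\le n}$ the norm $\|x\|_*=\max_k\|x_k\|$. Let $A^r$ be the open $r$-neighbourhood of a set $A$ of paths. Let $\mu$ and $\nu$ be the laws of $S=(S_k)$ and $G=(G_k)$.

*Step 1. A coupling by blocks.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter.

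**Lemma 4.2.** *There is a coupling of $(X_i)$ and $(Z_i)$, independent from block to block, such that $\max_k\|S_k-G_k\|_{\mathcal G}\le Cm$ with probability at least $1-2n^{-2}$.*

**Proof.** For a coupling within one block, let $Y(g)$ be the difference of the two block sums at $g\in\mathcal G$. The attainable vectors $(EY(g)^2)_{g\in\mathcal G}$ form a convex set $\mathcal U$. Put $V=C_0N\log(2n)$.

For positive weights $a_g$ of sum $1$, the vector $(\sqrt{a_g}\,\xi_g)_{g\in\mathcal G}$ lies in the unit ball. The Wasserstein bound, lifted from the sums to the summands by conditioning, gives $y\in\mathcal U$ with $\sum a_gy_g\le V$. It follows that $\mathcal U$ meets $\{y:\max_gy_g\le2V\}$. Otherwise separation would give nonnegative weights of sum $1$ with $\sum a_gy_g\ge2V$ on $\mathcal U$, and the positive weights $2a_g/3+1/(3N)$ would give a contradiction.

Use such couplings independently in the blocks, of which there are at most $2n/m$. Each block sum is subgaussian, so $\|Y(g)\|_{L^p}\le C\sqrt{pm}$. By (7),
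$$\|S_n(g)-G_n(g)\|_{L^p}\le C\sqrt{pnV/m}+Cp\,n^{1/p}\sqrt{pm}\le Cm .$$
By Doob's inequality, $|S_k(g)-G_k(g)|\le Cm$ at all block ends, except with probability $e^{-p}=n^{-3}$. For each $k$ and $g$, the increment of either walk since the preceding block end exceeds $\sqrt{mp}$ in absolute value with probability at most $2e^{-2p}$. A union bound completes the proof. □

*Step 2. Stability under tilting.* A maximal coupling of two laws is one in which the variables differ with probability equal to the total variation distance.

**Lemma 4.3.** *Let $(X_i,Z_i)_{i\le n}$ have the law of Lemma 4.2. Let $(\mathcal H_i)$ be a filtration and $\bar q_i\le\Lambda$ be $\mathcal H_{i-1}$-measurable densities. Suppose that $(X_i,\bar X_i)$ is $\mathcal H_i$-measurable and, given $\mathcal H_{i-1}$, is a maximal coupling of $P$ and $\bar q_iP$. Put*
$$M_k=\sum_{i\le k}\big(\xi(\bar X_i)-P(\bar q_i\xi)\big),\qquad\tau=\sum_{i\le n}K(\bar q_i).$$
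*Then $\|M-G\|_*\le C\Delta+\varepsilon\tau$ with probability at least $1-6n^{-2}$.*

**Proof.** We have
$$\|M_k-G_k\|\le\|S_k-G_k\|_{\mathcal G}+\|M_k-S_k\|_{\mathcal G}+[M_k]_\delta+[G_k]_\delta .$$
Lemma 4.2 bounds the first term.

For the second, fix $g\in\mathcal G$. Then $M_k(g)-S_k(g)$ is the sum of the conditionally centred variables $g(\bar X_i)-g(X_i)$. Let $d_i=\mathbb P(\bar X_i\ne X_i|\mathcal H_{i-1})$. Pinsker's inequality gives $\sum d_i\le\sqrt{n\tau}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the processes
$$\exp\Big(\pm a\big(M_k(g)-S_k(g)\big)-a^2\sum_{i\le k}d_i\Big)$$
are supermartingales when $0<a\le1$. Take $a=(p/n)^{1/3}$. Except with probability $2Ne^{-p}$,
$$\max_k\|M_k-S_k\|_{\mathcal G}\le a\sqrt{n\tau}+\frac pa\le\varepsilon\tau+\frac{a^2n}{4\varepsilon}+\frac pa\le\varepsilon\tau+Cm .$$

For the third term, consider a fixed density $q\le\Lambda$ and write $P=\Lambda^{-1}qP+(1-\Lambda^{-1})Q'$. Let $\bar X$ have law $qP$. Let $X$ equal $\bar X$ with probability $\Lambda^{-1}$, and otherwise be an independent draw from $Q'$. Then $X$ has law $P$. As $P\xi=0$,
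$$E(\Lambda\xi(X)\,|\,\bar X)=\xi(\bar X)-P(q\xi).$$
Hence $EU(\xi(\bar X)-P(q\xi))\le EU(\Lambda\xi(X))$ for every convex $U$.

Apply this conditionally to translates of the convex functions $U_i(x)=E[x+\Lambda(S_n-S_i)]_\delta^p$. It gives $EU_i(M_i)\le EU_{i-1}(M_{i-1})$, and therefore
$$E[M_n]_\delta^p\le\Lambda^pE[S_n]_\delta^p .$$
By (6) and Doob's inequality, each of $\max_k[M_k]_\delta$ and $\max_k[G_k]_\delta$ is at most $C\Delta$, except with probability $e^{-p}$. □

*Step 3. Truncating and matching the drifts.* Choose $\lambda\in(0,1)$ with $(1-\lambda)\Lambda^{-\lambda}\ge1/(1+\varepsilon)$. For a density $q$, put $\bar q=\max(a,\min(q,\Lambda))$, where $a$ is the least number in $[0,1]$ that makes $\bar q$ a density. The total variation distance between $qP$ and $\bar qP$ is $w(q)=P(q-\Lambda)_+$. We claim that
$$T(q):=K(\bar q)+\frac{w(q)}\varepsilon\le\min\Big\{K(q),\ \frac{1+\varepsilon}\lambda\big(1-Pq^{1-\lambda}\big)\Big\}. \tag{10}$$

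Since $\psi$ decreases on $[0,1]$, we have $T(q)\le P\chi(q)$, where $\chi(x)=\psi(x\wedge\Lambda)+(x-\Lambda)_+/\varepsilon$. This function is $C^1$ on $(0,\infty)$, with $\chi(1)=\chi'(1)=0$ and $\chi''(x)=x^{-1}1_{x<\Lambda}$. Both $\psi$ and
$$\frac{1+\varepsilon}\lambda\big((1-\lambda)x+\lambda-x^{1-\lambda}\big)$$
vanish at $1$ together with their derivatives, and have second derivative at least $\chi''$. So both dominate $\chi$, which proves (10).

The bounded convex sets $\{P(q\xi):K(q)\le s\}$ and $\{\Gamma h:|h|^2\le2s\}$ have support functions $\beta_f(s)$ and $\sigma(f)\sqrt{2s}$. The unit ball of the dual norm corresponds to $f\in\mathcal F^*$. By (3), their Hausdorff distance is at most $\kappa s$. Consequently there are measurable maps $q\mapsto h[q]$, defined on bounded densities, and $h\mapsto q[h]$, with $q[h]\le\Lambda$ and $q[0]=1$, such that
$$\tfrac12|h[q]|^2\le K(q),\qquad\|P(q\xi)-\Gamma h[q]\|\le(\kappa+\varepsilon)K(q), \tag{11}$$
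$$K(q[h])\le\tfrac12|h|^2,\qquad\|P(q[h]\xi)-\Gamma h\|\le(\kappa+2\varepsilon)\tfrac12|h|^2. \tag{12}$$

For (11), take the first rational vector that satisfies it. For (12), attach to each rational $h'\ne0$ a density of entropy at most $s'=|h'|^2/2$ whose mean is within $(\kappa+\varepsilon/2)s'$ of $\Gamma h'$. Truncate it. By (10), this does not increase the entropy and moves the mean by at most $\varepsilon s'$. For $h\ne0$, let $q[h]$ be the first of these densities that satisfies (12). One exists, as is seen by taking $h'$ close to $h$ with $|h'|\le|h|$.

*Step 4. Imitating a conditioned process.*

**Lemma 4.4.** *Let $(\mu_1,\mu_2)$ be $(\mu,\nu)$ or $(\nu,\mu)$, and let $A$ be a Borel set with $\mu_1(A)\ge e^{-\ell}$. Then there is a law $\pi$ on paths such that*
$$K(\pi|\mu_2)\le\ell,\qquad\pi(A^{r})\ge1-1/n,\qquad\text{where }r=C\Delta+(\kappa+11\varepsilon)\ell .$$

**Proof.** We may assume that $\mu_1(A)=e^{-\ell}$. Below, $h_i=0$ for $i\le0$.

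*First case: $\mu_1=\mu$.* Let $F_i(x_1,\dots,x_i)$ be the probability that $S\in A$ when the first $i$ observations are $x_1,\dots,x_i$. We construct variables recursively, and $\mathcal H_i$ is generated by everything drawn up to stage $i$. At stage $i$ put
$$q_i(x)=\frac{F_i(X'_1,\dots,X'_{i-1},x)}{F_{i-1}(X'_1,\dots,X'_{i-1})}.$$
Draw $X_i',\bar X_i,X_i$ with conditional laws $q_iP,\bar q_iP,P$, so that $(X_i',\bar X_i)$ and $(\bar X_i,X_i)$ are maximal couplings. If $i$ ends a block, also draw the $Z$'s of that block from their conditional law in Lemma 4.2 given its $X$'s.

The $X_i$ are i.i.d., and the $X$'s and $Z$'s of each block are independent of everything drawn in earlier blocks. So Lemma 4.3 applies. The path $S'_k=\sum_{i\le k}\xi(X_i')$ lies in $A$, and $\prod_iq_i(X_i')=e^\ell$, almost surely. In particular $\sum_iEK(q_i)=\ell$.

Put $h_i=h[\bar q_i]$, and let $\pi$ be the law of
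$$G_k'=\Gamma\sum_{i\le k}(Z_i+h_{i-m}).$$
Because of the delay, the shifts applied in a block are determined before that block begins. Applying (8) block by block, and then (11) and (10),
$$K(\pi|\nu)\le\tfrac12\sum_iE|h_i|^2\le\sum_iEK(q_i)=\ell .$$

Let $T=\sum_iT(q_i)$. By (10),
$$E\big(q_i(X_i')^{-\lambda}\,\big|\,\mathcal H_{i-1}\big)=Pq_i^{1-\lambda}\le\exp\big(-\lambda T(q_i)/(1+\varepsilon)\big).$$
Thus $E\exp(\lambda T/(1+\varepsilon)-\lambda\ell)\le1$, and except with probability $e^{-p}$,
$$T\le(1+\varepsilon)(\ell+p/\lambda). \tag{13}$$
Let $I$ be the number of indices with $X_i'\ne\bar X_i$. Then $E\exp(I-2\sum_iw(q_i))\le1$, so $I\le2\varepsilon T+p$ except with probability $e^{-p}$.

Now write
$$S_k'-G_k'=\sum_{i\le k}\big(\xi(X_i')-\xi(\bar X_i)\big)+(M_k-G_k)+\sum_{i\le k}\big(P(\bar q_i\xi)-\Gamma h_i\big)+\sum_{k-m<i\le k}\Gamma h_i .$$
Uniformly in $k$, the four terms are bounded in norm by
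$$I,\qquad C\Delta+\varepsilon T,\qquad(\kappa+\varepsilon)T,\qquad\sqrt{mT/2}\le\varepsilon T+m/\varepsilon .$$
Here we used Lemma 4.3 for the second and (11) for the last two. Outside an event of probability $6n^{-2}+2n^{-3}\le1/n$, we obtain
$$\|S'-G'\|_*\le C\Delta+(\kappa+5\varepsilon)T<r,$$
by (13) and $\kappa\le1/2$.

*Second case: $\mu_1=\nu$.* Realize $G_k$ as the image under $\Gamma$ of a Brownian motion at time $k$, and condition Wiener measure on $\{G\in A\}$. Take $W,u,T$ from (9), and put
$$Z_i=W_i-W_{i-1},\qquad h_i=\int_{i-1}^iu_s\,ds .$$
From now on $G_k=\Gamma W_k$. The path $G_k'=G_k+\sum_{i\le k}\Gamma h_i$ lies in $A$ almost surely. Also $\frac12\sum|h_i|^2\le T$ and $ET=\ell$.

Since $\int u\cdot dW=\ell-T$, the exponential supermartingale of $-\lambda\int u\cdot dW$ gives
$$E\exp\big(\lambda(1-\lambda)T-\lambda\ell\big)\le1 .$$
Hence (13) again holds except with probability $e^{-p}$.

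Using fresh randomness, draw the $X$'s of each block from their conditional law in Lemma 4.2 given its $Z$'s. Put $\bar q_i=q[h_{i-m}]$. Using fresh randomness again, obtain $\bar X_i$ from $X_i$ by the kernel of the maximal coupling of $P$ with $\bar q_iP$. Let $\mathcal H_i$ be generated by $(X_j,\bar X_j)_{j\le i}$ and $\mathcal W_{m\lfloor i/m\rfloor}$.

The delay makes $\bar q_i$ known at the start of its block. The $X$'s of a block are i.i.d. and independent of everything known at its start. Hence $X_i$ is independent of $\mathcal H_{i-1}$, and Lemma 4.3 applies.

Let $\pi$ be the law of $\bar S_k=\sum_{i\le k}\xi(\bar X_i)$. By (8) and (12), $K(\pi|\mu)\le ET=\ell$. Finally,
$$\bar S_k-G_k'=(M_k-G_k)+\sum_{i\le k-m}\big(P(q[h_i]\xi)-\Gamma h_i\big)-\sum_{k-m<i\le k}\Gamma h_i .$$
As before, $\|\bar S-G'\|_*\le C\Delta+(\kappa+4\varepsilon)T<r$ with probability at least $1-1/n$. □

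*Step 5. Comparing the probabilities of sets.*

**Lemma 4.5.** *For $0<u<1$ put*
$$R(u)=C\Delta+(\kappa+12\varepsilon)\log\frac1{\min(u,1-u)} .$$
*If $A$ is a Borel set with $\mu(A)\ge u$, then $\nu(A^{R(u)})\ge u$.*

**Proof.** In Lemma 4.4, restrict $\pi$ and $\mu_2$ to the partition formed by $A^r$ and its complement. The binary entropy of $1/n$ is at most $(1+\log n)/n$, so
$$\ell\ge\Big(1-\frac1n\Big)\log\frac1{\mu_2(A^r)}-\frac{1+\log n}n .$$
Equivalently,
$$\mu_2(A^r)\ge e^{-\ell-\eta(\ell)},\qquad\eta(\ell)=\frac{\ell+1+\log n}{n-1}. \tag{14}$$

We remove the loss $\eta$ by isoperimetry. The map $(Z_i)\mapsto G$ is Lipschitz with constant $\sqrt n/2$. With $\Phi$ the standard normal distribution function, [3] gives $\Phi^{-1}(\nu(A^a))\ge\Phi^{-1}(\nu(A))+2a/\sqrt n$. Since $(\log\Phi)'\ge1/4$ wherever $\Phi\le3/4$,
$$\nu(A^a)\ge\min\big\{3/4,\ \nu(A)e^{a/(2\sqrt n)}\big\}. \tag{15}$$

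Let $u=e^{-\ell}\le1/2$ and $a=4\sqrt n\,\eta(\ell)$. For large $n$ we have $a\le\varepsilon\ell+1$, uniformly in $\ell$.

If $\mu(A)\ge u$, then (14) followed by (15) gives $\nu(A^{R(u)})>u$.

If $\nu(A)\ge u$, then (15) gives $\nu(A^a)\ge e^{-\ell'}$, where $\ell'=\max(\log(4/3),\ell-2\eta(\ell))\le\ell$. For large $n$, either value of $\ell'$ satisfies $\ell'+\eta(\ell')<\ell$. So (14) gives $\mu(A^{R(u)})>u$.

It remains to treat $\mu(A)\ge u>1/2$. Suppose that $\nu(A^{R(u)})<u$, and let $A'$ be the complement of $A^{R(u)}$. The preceding paragraph, applied at level $1-u$, gives $\mu((A')^{R(u)})>1-u$. This is impossible, because $(A')^{R(u)}$ is disjoint from $A$. □

*Step 6. The coupling.* Put $\theta=1/(\kappa+13\varepsilon)$. By Kantorovich duality [23, Theorem 5.10], the minimum of $E\exp(\theta\|S-G\|_*)$ over couplings is attained. It equals the supremum of $\int U\,d\mu-\int V\,d\nu$ over bounded continuous $U,V$ with
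$$U(x)-V(y)\le e^{\theta\|x-y\|_*}.$$

For such a pair let $U^*(u)=\max\{a:\mu(U\ge a)\ge u\}$, and define $V^*$ in the same way under $\nu$. Lemma 4.5 applied to $A=\{U\ge U^*(u)\}$ gives $V^*(u)\ge U^*(u)-e^{\theta R(u)}$. Therefore
$$\int U\,d\mu-\int V\,d\nu=\int_0^1(U^*-V^*)\,du\le\int_0^1e^{\theta R(u)}du\le\frac{28}\varepsilon\,e^{\theta C\Delta}.$$
Since $\Delta\ge1$, Markov's inequality proves the proposition for the finite subclass.

*Step 7. The whole class.* Let $\mathcal F_\infty$ be the union of $\mathcal G$ and the countable class in (F.2). Take finite classes $\mathcal F_j\uparrow\mathcal F_\infty$ containing $\mathcal G$. Extend the coupling for $\mathcal F_j$, by conditional distributions, to a coupling of the two path laws on $(\mathbb R^{\mathcal F_\infty})^n$. The marginals are fixed, so a subsequence converges weakly.

The event $\{\max_k\|S_k-G_k\|_{\mathcal F_j}>a\}$ is open. Hence the limit satisfies the required bound on each $\mathcal F_j$, and so on $\mathcal F_\infty$. Draw the sample first, and then draw $G$ from its conditional law given $S$. Extend $G$ to $\mathcal F$ by uniform continuity. By (F.2) and dominated convergence, the suprema over $\mathcal F$ and $\mathcal F_\infty$ coincide. □

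## 5. Remaining proofs

### 5.1. A lower bound

The following comparison of two large deviation rates goes back to Bártfai [1].

**Lemma 5.1.** *For every $0<c<\kappa$ there is $s>0$ such that, as $k\to\infty$ and uniformly over couplings,*
$$\mathbb P(\|S_k-G_k\|_{\mathcal F}>csk)\ge e^{-(s+o(1))k}.$$

**Proof.** Choose $f=\sum a_jf_j\in\mathcal F^*$ and $s>0$ such that $\beta=\beta_f(s)$ and $\beta'=\sigma(f)\sqrt{2s}$ differ by more than $cs$. Then $\sigma(f)>0$. Put $G_k(f)=\sum a_jG_k(f_j)$, so that $|S_k(f)-G_k(f)|\le\|S_k-G_k\|_{\mathcal F}$. Choose $y<x$ strictly between $\beta$ and $\beta'$, with $x-y>cs$. For $z>0$,
$$\mathbb P(G_k(f)>kz)=\exp\big(-(s(z/\beta')^2+o(1))k\big).$$

If $\beta>\beta'$, the probability in the lemma is at least
$$\mathbb P(S_k(f)>kx)-\mathbb P(G_k(f)>ky).$$
By Cramér's theorem the first term is at least $e^{-(s+o(1))k}$. The second decays at a rate greater than $s$.

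If $\beta<\beta'$, use instead $\mathbb P(G_k(f)>kx)-\mathbb P(S_k(f)>ky)$. The first term decays at a rate smaller than $s$. The second is at most $e^{-sk}$ by Chernoff's bound. □

### 5.2. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Choose $\varepsilon\in(0,1)$ with $\kappa+\varepsilon\le1/\theta$. Whenever $N(\delta_n)\le n$, Proposition 4.1 gives (5) with
$$v_n=C_\varepsilon\Big(\omega_n(\delta_n)+\delta_n\sqrt{\log n}+n^{-1/6}N(\delta_n)^{1/3}(\log n)^{2/3}\Big). \tag{16}$$
Since the class is pregaussian, Sudakov's minoration gives $\delta^2H(\delta)\to0$; see [14, Corollary 3.19]. So there is $\delta_n=o(1/\sqrt{\log n})$ with $N(\delta_n)\le n^{1/4}$ for large $n$. The Donsker property gives $E[\alpha_n]_{\delta_n}\to0$ by [22, Corollary 2.3.12], and $E[B]_{\delta_n}\to0$ by dominated convergence. Thus $v_n\to0$, which proves (i).

For (ii), choose $c<\kappa$ with $\theta c>1$, and take $s$ from Lemma 5.1. With $t=csn-\sqrt n\,v_n$, inequality (1) would give
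$$\mathbb P(\|S_n-G_n\|_{\mathcal F}>csn)\le e^{-(\theta cs+o(1))n}.$$
This contradicts the lemma. □

**Proof of Theorem 3.2.** For the upper bound, take $t=(x-v_n)\sqrt n$ in (5) and let $\theta\uparrow1/\kappa$. For the lower bound, apply Lemma 5.1 with $k=\lceil x\sqrt n/(cs)\rceil$, which is at most $n$ for large $n$. Then let $c\uparrow\kappa$. □

**Proof of Corollary 3.3.** Lemma 2.1 gives $\kappa=1/2$, so the upper bound follows from Theorem 3.2. The lower bound uses only the positivity of the empirical measure, an obstruction studied in [11]. Put $t=x\sqrt n$ and choose $1_C\in\mathcal F$ with $P(C)=t/n$. Then $S_n(1_C)\ge-t$, while $G_n(1_C)$ is centred normal with variance $t(1-t/n)$. Under every coupling,
$$\mathbb P(\|\alpha_n-B_n\|_{\mathcal F}>x)\ge\mathbb P(G_n(1_C)<-2t)=e^{-(2+o(1))t}.\qquad\square$$

### 5.3. Proof of Theorem 3.4

By (4) and (16), if $n^{-1/4}\le\delta_n\le1$ and $N(\delta_n)\le n$, we may take
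$$v_n=C\Big(J(\delta_n)+\delta_n\sqrt{\log n}+n^{-1/6}N(\delta_n)^{1/3}(\log n)^{2/3}+n^{\alpha-1/2}\log n\Big).$$
In each case below, the assumed entropy bound gives $J(\delta_n)=O(\delta_n\sqrt{\log n})$.

For (i), take $\delta_n=a(\log n)^{-1/\gamma}$, with $a$ so large that $N(\delta_n)\le n^{1/4}$. The last two terms are then polynomially small. By Lemma 2.2, this case always applies with $\gamma=2\alpha/(1-\alpha)$, which gives the first statement of the theorem.

For (ii), take $\log(1/\delta_n)=(c'\log n)^{1/\rho}$ with $c<c'<1/(2v)$. Then $N(\delta_n)\le n^{vc'+o(1)}$, and the last two terms are again polynomially small. Passing from $c'$ to $c$ absorbs the factor $\sqrt{\log n}$.

For (iii), take $\delta_n=(n^{-1}\log n)^{1/(6+2v)}$. The third term is $O(\delta_n\sqrt{\log n})$. The fourth is of smaller order because $\alpha\le1/3$. □
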